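\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Pn}{\mathcal P}
\newcommand{\si}{\sigma}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem*{TA}{Theorem A}
\newtheorem*{TB}{Theorem B}
\newtheorem*{TC}{Theorem C}
\theoremstyle{definition}
\newtheorem{den}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On the ratio of prediction errors for deterministic stationary sequences: necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
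\noindent
Let $\si_n^2(f)$ be the error of linear prediction from $n$ past values for a complex stationary sequence with spectral density $f$. Let $\F$ be the class of deterministic densities with $\si_{n+1}(f)/\si_n(f)\to1$. Babayan and Ginovyan proved that, for $f\in\F$ and certain factors $g$ with power singularities, $\si_n^2(fg)/\si_n^2(f)$ tends to the geometric mean of $g$. For an arbitrary measurable set $A$ we find all $g$ with $\ln g\in L^1$ for which this holds whenever $f\in\F$, $f>0$ a.e.\ on $A$, and $fg\in L^1$. The zeros and poles of $g$ must have finite order, and $g$ must be essentially continuous at almost every point outside $A$. In particular, the sufficient condition of M\'at\'e, Nevai and Totik and of Rakhmanov is necessary. For factors of finite order we obtain sharp bounds for the upper and lower limits of the ratio. For every other factor the ratio tends to $0$ or $\infty$ along a subsequence for some $f\in\F$, and one can require $\Psi(|\ln f|)\in L^1$ for any given increasing concave $\Psi(x)=o(x)$.
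\end{abstract}

\section{Introduction}

Consider a centered, complex-valued stationary sequence $X(t)$, $t\in\mathbb Z$, with spectral density $f$. We regard $f$ as a function of $z=e^{i\la}$ on the unit circle $\T$; it need not be even in $\la$. Let $\si_n^2(f)$ be the least mean squared error with which $X(0)$ can be approximated by a linear combination of $X(-n),\dots,X(-1)$. The sequence is \emph{deterministic} if $\si_n(f)\to0$. This happens exactly when $\ln f\notin L^1$.

Rosenblatt \cite{Ros} found the asymptotics of $\si_n(f)$ for a special deterministic density with zeros of exponential type. Such a result carries over from $f$ to a product $fg$ once we know that
\begin{equation}\label{main}
R_n(f,g):=\frac{\si_n^2(fg)}{\si_n^2(f)}\longrightarrow
G(g):=\exp\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}\ln g(e^{i\la})\,d\la\Big\}
\quad\text{as } n\to\infty .
\end{equation}
We call $f$ \emph{weakly varying} if $\si_{n+1}(f)/\si_n(f)\to1$, and write $\F$ for the class of deterministic weakly varying densities. Continuing their work with Taqqu \cite{BGT}, Babayan and Ginovyan obtained the following result.

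\begin{TA}[Babayan and Ginovyan \cite{BG}]
Let $f\in\F$ and $g=h|t|^\al$, where $\al>0$, $t\not\equiv0$ is a trigonometric polynomial, and $h>0$ is Riemann integrable and bounded away from $0$ and $\infty$. Then \eqref{main} holds and $fg\in\F$.
\end{TA}

They also treated algebraic polynomials, and negative powers under an additional integrability assumption.

Relation \eqref{main} has a longer history in the theory of orthogonal polynomials. For $f>0$ a.e., M\'at\'e, Nevai and Totik \cite{MNT2} and Rakhmanov \cite{Ra2} proved it when $Qg$ and $Q/g$ are bounded for some polynomial $Q\not\equiv0$. Nevai conjectured that $\ln g\in L^1$ is enough. Borichev, Kononova and Sodin \cite{BKS2} disproved this by means of specially constructed factors. These results leave open which factors, between the sufficient condition and the counterexamples, satisfy \eqref{main} for all $f$.

We answer this question for factors with $\ln g\in L^1$. The answer covers the class $\F$, the almost everywhere positive densities in $\F$, and the intermediate classes where positivity is required on a given set (Theorem \ref{T1}). It rests on three further results.
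\begin{itemize}
\item If the zeros and poles of $g$ have finite order, we find the best bounds for the limit points of $R_n(f,g)$, $f\in\F$, in terms of $g$ and the set $\{f>0\}$ (Theorem \ref{T2}).
\item \emph{Every} factor with a zero or pole of infinite order violates \eqref{main} for some $f\in\F$. If $g\in L^1$, then $f$ can be infinitely differentiable with a single zero (Theorem \ref{T3}).
\item For every such factor one can instead require $\Psi(|\ln f|)\in L^1$, where $\Psi(x)=o(x)$ is any given increasing concave function (Theorem \ref{T4}). Thus no condition of this type, short of Szeg\H{o}'s condition $\ln f\in L^1$, admits even one additional factor.
\end{itemize}
We also show that weak variation cannot be dropped from Theorem A (Theorem \ref{T5}).

We use the following notation. The normalized Lebesgue measure on $\T$ is $m$, and integrals are over $\T$ with respect to $m$ unless indicated otherwise. A \emph{density} is a function $f\ge0$ with $0<\int f<\infty$. A \emph{factor} is a measurable function $g:\T\to(0,\infty)$ with $\ln g\in L^1$. We put $O_\de(\zeta)=\{z\in\T:|z-\zeta|<\de\}$, and $\Pn_n$ is the space of polynomials of degree at most $n$. Finally, $\|u\|_{(N)}=\max_{|j|\le N}|\int z^ju|$.

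Section \ref{pre} recalls classical facts. Section \ref{aux} introduces the classes of factors and states the closest earlier results. The main results are formulated in Section \ref{res}, proved in Section \ref{proofs} and illustrated in Section \ref{ex}.

\section{Preliminaries}\label{pre}

\subsection{The prediction error and the Kolmogorov--Szeg\H{o} theorem}

The facts in this and the next subsection can be found in \cite{GS} and \cite[Chapters 1 and 2]{Si}. For a finite measure $\mu$ on $\T$ with infinite support, $\si_n^2(\mu)$ is the minimum of $\int|P|^2d\mu$ over monic polynomials of degree $n$. Equivalently, it is the minimum over $P\in\Pn_n$ with $P(0)=1$. We set $\si_n(f)=\si_n(f\,dm)$; this normalization does not affect $R_n$.

Being a ratio of two Toeplitz determinants, $\si_n^2(\mu)$ depends continuously on the moments of $\mu$ of order at most $n$. The Kolmogorov--Szeg\H{o} theorem says that $\si_n^2(f)$ decreases to $G(f)$, where $G(f)=0$ if $\ln f\notin L^1$. In particular,
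\begin{equation}\label{szego}
\text{\eqref{main} holds for every factor $g$ with $fg\in L^1$, provided that $\ln f\in L^1$.}
\end{equation}

\subsection{Orthogonal polynomials}

Let $\ph_n$ be the orthonormal polynomials in $L^2(f\,dm)$, with positive leading coefficients, and let $\ph_n^*(z)=z^n\overline{\ph_n(1/\bar z)}$. The polynomial $\ph_n^*$ has no zeros in $|z|\le1$. With $\si_n=\si_n(f)$ we have
\begin{equation}\label{repr}
\ph_n^*(0)=1/\si_n,\qquad \langle P,\ph_n^*\rangle=\si_nP(0)\quad(P\in\Pn_n).
\end{equation}
The Verblunsky coefficients $\al_n=\al_n(f)$ satisfy
\begin{equation}\label{rec}
z\ph_n=\rho_n\ph_{n+1}+\bar\al_n\ph_n^*,\qquad
\rho_n=\sqrt{1-|\al_n|^2}=\frac{\si_{n+1}}{\si_n},\qquad
|\langle\ph_n,\ph_n^*\rangle|=|\al_{n-1}|.
\end{equation}
So weak variation means $\al_n\to0$, that is, membership in Nevai's class. For every trigonometric polynomial $h$ of degree at most $n$,
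\begin{equation}\label{ger}
\int h|\ph_n|^{-2}=\int hf .
\end{equation}
We write $x_n=|\ph_n|^2f$, so that $\int x_n=1$.

\subsection{Circular arcs}\label{arcs}

For $0<\de<\pi/2$ let $\Gamma=\{e^{i\la}:\de\le|\la|\le\pi\}$ and $D=\overline{\mathbb C}\setminus\Gamma$. The capacity of $\Gamma$ is $\kappa=\cos(\de/2)$. Its equilibrium measure $\omega$ is the harmonic measure of $D$ at $\infty$. The density $\omega'=d\omega/dm$ is comparable to $(|\la|-\de)^{-1/2}$, with constants depending on $\de$.

Let $\Phi(z)=z/\kappa+O(1)$ map $D$ conformally onto the exterior of the unit disk, and put $|\Phi|=1$ on $\Gamma$. For even $n$ there is a monic polynomial $T_n$ of degree $n$ with $\max_\Gamma|T_n|=2\kappa^n$ (see \cite[Lemma 11]{BKS1}). By the maximum principle,
\begin{equation}\label{cheb}
|T_n|\le2\kappa^n|\Phi|^n\quad\text{on }\T .
\end{equation}

\section{The ratio of prediction errors: Auxiliary notions and earlier results}\label{aux}

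\begin{den}
A factor $g$ has a \emph{pole of infinite order} at $\zeta_0\in\T$ if, for every $k$, the function $|z-\zeta_0|^kg(z)$ is essentially unbounded in every neighborhood of $\zeta_0$. It has a \emph{zero of infinite order} at $\zeta_0$ if $1/g$ has such a pole there. The class $\G$ consists of the factors with no zero and no pole of infinite order.
\end{den}

By compactness of $\T$, a factor $g$ belongs to $\G$ if and only if there is a polynomial $Q$, with $Q(0)=1$ and all zeros on $\T$, such that
\begin{equation}\label{Q}
|Q|^2g\in L^\infty\quad\text{and}\quad |Q|^2/g\in L^\infty .
\end{equation}
Note that $G(|Q|)=1$. The results quoted in the introduction give the following.

\begin{TB}[M\'at\'e, Nevai and Totik \cite{MNT2}; Rakhmanov \cite{Ra2}]
If $f$ is a density, $f>0$ a.e., $g\in\G$ and $fg\in L^1$, then \eqref{main} holds.
\end{TB}

There is a companion theorem for Nevai's class on an interval, in which $Qg$ and $Q/g$ are assumed Riemann integrable. See Nevai \cite{Ne} and the survey \cite{To2}, and see \cite[Section 9.4]{Si} for related results on the circle.

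\begin{TC}[Borichev, Kononova and Sodin \cite{BKS2}]
For every deterministic density $f>0$ a.e.\ there is a factor $g$ such that $fg\in L^1$, $\ln g\in L^p$ for all $p<\infty$, and $R_n(f,g)\to\infty$. There are also a density $f>0$ a.e.\ and a factor $g\le1$ with $R_n(f,g)\to0$.
\end{TC}

In Theorem C the factor is part of the construction. In our problem it is prescribed, and only $f$ may be chosen.

\begin{den}
A measurable set $E\subset\T$ is \emph{thick} if it meets every arc in a set of positive measure. For such $E$ and a measurable $u:\T\to[0,\infty)$ put
\[
\overline u_E(\zeta)=\lim_{\de\to0}\operatorname*{ess\,sup}_{E\cap O_\de(\zeta)}u,\qquad
\underline u_E(\zeta)=\lim_{\de\to0}\operatorname*{ess\,inf}_{E\cap O_\de(\zeta)}u .
\]
Define $u_E^+=u_E^-=u$ on $E$, and $u_E^+=\overline u_E$, $u_E^-=\underline u_E$ outside $E$. The set of \emph{essential discontinuities} of $u$ is $\Delta(u)=\{\underline u_\T<\overline u_\T\}$.
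\end{den}

The function $\overline u_E$ is upper semicontinuous. If $g$ satisfies \eqref{Q}, then so do $g_E^+$, $g_E^-$ and their convex combinations.

We call $c\in[0,\infty)$ an \emph{essential value} of $u$ at $\zeta$ along $E$ if the sets
\[
B_\theta=\{z\in E\cap O_\theta(\zeta):|u(z)-c|<\theta\},\qquad\theta>0,
\]
all have positive measure. In that case $e_\theta=1_{B_\theta}/m(B_\theta)$ satisfies
\begin{equation}\label{atom}
e_\theta\,dm\to\de_\zeta,\qquad e_\theta u\,dm\to c\,\de_\zeta\quad\text{weakly as }\theta\to0,
\end{equation}
where $\de_\zeta$ is the unit mass at $\zeta$. When finite, $\overline u_E(\zeta)$ and $\underline u_E(\zeta)$ are essential values. So is $u(\zeta)$ for a.e.\ $\zeta\in E$, because the pairs $(\zeta,c)$ in question form the support of the image of $m|_E$ under $z\mapsto(z,u(z))$. In particular, $\underline u_E\le u\le\overline u_E$ a.e.\ on $E$.

\section{The ratio of prediction errors: The main results}\label{res}

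For a measurable set $A\subset\T$ let $\F_A=\{f\in\F:f>0\text{ a.e.\ on }A\}$. Thus $\F_\emptyset=\F$. By Rakhmanov's theorem \cite{Ra1}, $\F_\T$ consists of all deterministic densities that are positive a.e.

\begin{thm}\label{T1}
Let $A\subset\T$ be measurable and let $g$ be a factor. The following are equivalent.
\begin{itemize}
\item[(i)] Relation \eqref{main} holds for every $f\in\F_A$ with $fg\in L^1$.
\item[(ii)] For every such $f$ the sequence $R_n(f,g)$ has a finite positive limit.
\item[(iii)] $g\in\G$ and $m(\Delta(g)\setminus A)=0$.
\end{itemize}
If these conditions hold, then $fg\in\F_A$ for every such $f$.
\end{thm}

\begin{rem}
For $A=\T$, the implication (iii)$\Rightarrow$(i) is Theorem B. For $A=\emptyset$ it contains Theorem A, and it is the circle analogue of the known theorem for Nevai's class mentioned above. Our contribution to Theorem \ref{T1} is necessity for every $A$, and sufficiency for the intermediate sets.
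\end{rem}

The next theorem needs no continuity of $g$.

\begin{thm}\label{T2}
Let $g\in\G$.
\begin{itemize}
\item[(a)] If $f$ is a weakly varying density and $fg\in L^1$, then $E=\{f>0\}$ is thick and
\begin{equation}\label{bounds}
G(g_E^-)\le\liminf_{n\to\infty}R_n(f,g)\le\limsup_{n\to\infty}R_n(f,g)\le G(g_E^+).
\end{equation}
\item[(b)] For every thick set $E$ there is $f\in\F$, with $fg\in L^1$ and $\{f>0\}=E$ up to a null set, for which the first and the last inequalities in \eqref{bounds} are both equalities.
\end{itemize}
\end{thm}

For factors outside $\G$ we give two independent constructions.

\begin{thm}\label{T3}
Let a factor $g$ have a pole (respectively, a zero) of infinite order at $\zeta_0$. Let $w$ be a density with $\ln w\in L^1$ and $wg\in L^1$. Then there is $u\in C^\infty(\T)$, vanishing at $\zeta_0$ and positive elsewhere, such that $f=uw\in\F_\T$ and
\begin{equation}\label{fail}
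\limsup_{n\to\infty}R_n(f,g)=\infty\qquad\Big(\text{respectively, }\ \liminf_{n\to\infty}R_n(f,g)=0\Big).
\end{equation}
\end{thm}

One can always take $w=1/(1+g)$, and one can take $w=1$ if $g\in L^1$.

Now let $\Psi:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing and concave, with
\begin{equation}\label{Psi}
\Psi(0)=0,\qquad\Psi(x)=o(x)\quad\text{as }x\to\infty .
\end{equation}
Given a factor $g$, let $Y(g)$ be the set of densities $f>0$ a.e.\ with $fg\in L^1$ and $\Psi(|\ln f|)\in L^1$. It contains $1/(1+g)$. As $\Psi$ is subadditive, a metric on $Y(g)$ is given by
\[
d(f_1,f_2)=\int|f_1-f_2|(1+g)+\int\Psi\big(|\ln(f_1/f_2)|\big).
\]

\begin{thm}\label{T4}
Let $\Psi$ be as above, and let a factor $g$ have a pole (respectively, a zero) of infinite order. Then the densities satisfying \eqref{fail} form a dense $G_\de$ subset of $Y(g)$. All of them belong to $\F_\T$.
\end{thm}

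Combining Theorems \ref{T3} and \ref{T4} with Theorem B, we obtain the following.

\begin{cor}
Let $g$ be a factor and let $\Psi$ be as above. Relation \eqref{main} holds for all $f\in Y(g)$ if and only if $g\in\G$. If $g\in L^1$, then \eqref{main} holds for all deterministic $C^\infty$ densities with a single zero if and only if $g\in\G$.
\end{cor}

The growth restriction in \eqref{Psi} is sharp: for $\Psi(x)=x$ every factor satisfies \eqref{main} on $Y(g)$, by \eqref{szego}. Our last theorem shows that the assumption on $f$ in Theorem A is also necessary.

\begin{thm}\label{T5}
Let $f$ be a density. If \eqref{main} holds for all factors $g=1+t\cos(\la-\la_0)$ with $-1<t<1$ and $\la_0\in\mathbb R$, then $f$ is weakly varying.
\end{thm}

\section{Proofs}\label{proofs}

\subsection{Lemmas}

The first lemma is a quantitative form of Rakhmanov's theorem. Its proof follows the approach of M\'at\'e, Nevai and Totik \cite{MNT1} and Rakhmanov \cite{Ra2}. For a trigonometric polynomial $h\ge0$, $h\not\equiv0$, put
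\[
H(f,h)=\Big(\int(fh)^{1/3}\Big)^3\Big/\int fh .
\]

\begin{lem}\label{L1}
For every density $f$ and every $n\ge\deg h$ we have $|\al_n(f)|^2\le4(1-H(f,h))$. If $f>0$ a.e., then $\sup_hH(f,h)=1$, and so $f$ is weakly varying.
\end{lem}

\begin{proof}
Let $I=\int\sqrt{x_n}$. The function $b=z\ph_n/\ph_n^*$ is unimodular on $\T$ and has mean zero. By \eqref{rec}, $\bar\al_n=\int bx_n=\int b(x_n-1)$. Hence
\[
|\al_n|^2\le\int(\sqrt{x_n}-1)^2\int(\sqrt{x_n}+1)^2=4(1-I^2).
\]
H\"older's inequality and \eqref{ger} give $(\int(fh)^{1/3})^3\le I^2\int h|\ph_n|^{-2}=I^2\int fh$. This proves the first assertion. If $f>0$ a.e., approximate $1/f$ in $L^1(f\,dm)$ by nonnegative trigonometric polynomials $h$. Then $fh\to1$ in $L^1$, and $H(f,h)\to1$.
\end{proof}

The convergence properties of $x_n$ used in the next lemma are known (see Khrushchev \cite{Kh} and \cite[Chapter 9]{Si}). We include short proofs of them.

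\begin{lem}\label{L2}
Let $f$ be weakly varying and $E=\{f>0\}$. Then $E$ is thick, and $\limsup_n\int ux_n\le\int u_E^+$ for every nonnegative $u\in L^\infty$.
\end{lem}

\begin{proof}
Fix $k\ge1$. By \eqref{repr}, $\langle z^k\ph_n^*,\ph_{n+k}^*\rangle=0$ and $\langle\ph_n^*,\ph_{n+k}^*\rangle=\si_{n+k}/\si_n\to1$. Therefore $|\int z^kx_n|\le\|\ph_n^*-\ph_{n+k}^*\|\to0$. So $x_n\,dm\to dm$ weakly, and $E$ is thick.

Let $F\subset E$ be a compact set such that $f|_F$ is continuous. The functions $1_F$ and $1_F/f$ (zero outside $F$) are bounded and upper semicontinuous. By \eqref{ger}, $|\ph_n|^{-2}dm\to f\,dm$ weakly. It follows that
\[
\limsup_n\int_Fx_n\le m(F),\qquad\limsup_n\int_F\frac1{x_n}\le m(F).
\]
Adding these, we get $\int_F(x_n-1)^2/x_n\to0$. By the Cauchy--Schwarz inequality, $\int_F|x_n-1|\to0$. Consequently $1_{\T\setminus F}\,x_n\,dm\to1_{\T\setminus F}\,dm$ weakly. Since $u\le\overline u_E$ a.e.\ on $E$, and $\overline u_E$ is bounded and upper semicontinuous,
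\[
\limsup_n\int ux_n\le\int_Fu+\int_{\T\setminus F}\overline u_E .
\]
By Lusin's theorem $m(E\setminus F)$ can be made arbitrarily small, and the lemma follows.
\end{proof}

\begin{lem}\label{L3}
Let $E$ be thick, $g\in\G$, and $\hat g\in\{g_E^+,g_E^-\}$. Let $s\ge0$ vanish on $E$, with $s(1+\hat g)\in L^1$. For any $N$ and $\ep>0$ there is $v\ge0$, vanishing outside $E$, such that
\[
v(1+g)\in L^1,\qquad\|v-s\|_{(N)}\le\ep,\qquad\|vg-s\hat g\|_{(N)}\le\ep .
\]
\end{lem}

\begin{proof}
Consider the vectors $(\int z^jv,\int z^jvg)_{|j|\le N}$, where $v\ge0$ vanishes outside $E$ and $v(1+g)\in L^1$. They form a convex cone in a finite-dimensional space. By \eqref{atom}, its closure contains $y(\zeta)=(\zeta^j,\zeta^j\hat g(\zeta))_{|j|\le N}$ for a.e.\ $\zeta\notin E$. A closed convex cone is an intersection of half-spaces, so the closure also contains $\int ys$.
\end{proof}

The next lemma is the inductive step for Theorem \ref{T3}.

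\begin{lem}\label{L4}
Let a factor $g$ have a pole of infinite order at $1$, and let $w$ be as in Theorem \ref{T3}. Let $u_0\ge0$ be a $C^\infty$ function vanishing near $1$, and let $k\in\mathbb N$, $\ep>0$. Then there are $n$ and a $C^\infty$ function $u\ge u_0$, vanishing near $1$ and positive outside $O_\ep(1)$, such that $\|u-u_0\|_{C^k}<\ep$ and $R_n(uw,g)>k$.
\end{lem}

\begin{proof}
We use the notation of Section \ref{arcs}. Since $\ln(wg)\in L^1$, Fubini's theorem gives $\ln(wg)\in L^1(\omega)$ for a.e.\ $\de$. Fix such a $\de<\ep$, so small that $u_0=0$ outside $\Gamma$. Let $\beta=\exp\{-(\cos\de-\cos\la)^{-1/4}\}$ for $\de<|\la|\le\pi$, and $\beta=0$ otherwise. Then $\beta\in C^\infty(\T)$ and $\ln\beta\in L^1(\omega)$. Put $\tilde u=u_0+\eta\beta$, where $\eta>0$ and $\eta\|\beta\|_{C^k}<\ep$.

For each $j\ge1$ there is a $C^\infty$ function $\chi_j\ge0$, compactly supported in $\{0<|\la|<\de/(j+1)\}$, with
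\begin{equation}\label{chi}
\int\chi_jw=2^{-j},\qquad\int|z-1|^j\chi_jwg\ge j .
\end{equation}
Indeed, otherwise $|z-1|^jg\le j2^j$ a.e.\ near $1$. Put
\[
u_{K,n}=\tilde u+|\Phi|^{-2n}\sum_{j\le K}\chi_j .
\]
On the supports of the $\chi_j$ the function $|\Phi|$ is smooth and exceeds a constant greater than $1$. So for fixed $K$ we have $u_{K,n}\to\tilde u$ in $C^k$ as $n\to\infty$. For even $n$, \eqref{cheb} gives
\[
\si_n^2(u_{K,n}w)\le4\kappa^{2n}\Big(1+\int\tilde uw\Big).
\]
The lemma will follow, by taking first $K$ and then an even $n$ large, once we show that
\begin{equation}\label{claim}
\inf_n\kappa^{-2n}\si_n^2(u_{K,n}wg)\to\infty\quad\text{as }K\to\infty .
\end{equation}

The left side is nondecreasing in $K$. Suppose that it stays below a constant $C$. Then for each $K$ there is a monic polynomial $P_K$, of some degree $n_K$, such that $h_K=P_K/(\kappa\Phi)^{n_K}$ satisfies
\[
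h_K(\infty)=1,\qquad\int_\Gamma|h_K|^2v+\sum_{j\le K}\int|h_K|^2\chi_jwg\le C,\qquad v:=\eta\beta wg .
\]
The function $h_K$ is analytic in $D$, and its modulus is continuous up to $\Gamma$. For $z$ in a compact subset of $D$, Harnack's inequality bounds the harmonic measure at $z$ by $C'\omega$. Hence
\[
\ln|h_K(z)|^2\le C'\int\ln_+|h_K|^2d\omega\le C'\Big(\int_\Gamma|h_K|^2v+\int\Big|\ln\frac v{\omega'}\Big|\,d\omega\Big).
\]
The right side is bounded in $K$. By Montel's theorem, a subsequence of $h_K$ converges locally uniformly in $D$ to a function $h$. It satisfies $h(\infty)=1$ and $\int|h|^2\chi_jwg\le C$ for all $j$. As $h\not\equiv0$ is analytic at $1$, we have $|h|^2\ge|z-1|^j$ on the support of $\chi_j$ for all large $j$. This contradicts \eqref{chi} and proves \eqref{claim}.
\end{proof}

The counterexamples in \cite{BKS2} bound $\si_n$ from below by placing masses near roots of unity. For Theorem \ref{T4} we use this idea with nodes adapted to the given factor. The number of nodes is controlled by the classical Carath\'eodory reduction.

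\begin{lem}\label{L5}
Let $\gamma\le1$ be a factor, $C_0=3/\sqrt{G(\gamma)}$, and let $Z\subset\T$ have full measure. For every $n\ge1$ there are distinct points $z_1,\dots,z_N\in Z$, with $N\in\{n+1,n+2\}$, and nonzero numbers $c_k$ with the following properties, where $\Omega=\prod_k(z-z_k)$.
\begin{itemize}
\item[(a)] $\sum_k|c_k|/\sqrt{\gamma(z_k)}\le C_0$.
\item[(b)] $r(z):=\sum_kc_k/(z-z_k)=\ell(z)/\Omega(z)$, where $\ell=1$ if $N=n+1$, and $\ell=z-\xi$ with $\xi\in\T$ if $N=n+2$.
\item[(c)] $\int|\ln|\Omega||\le C_1$, where $C_1$ depends only on $C_0$.
\item[(d)] $\max_{z\in\T}\min_k|z-z_k|\to0$ as $n\to\infty$.
\end{itemize}
\end{lem}

\begin{proof}
Let $V$ be the real space of all $S\in\Pn_{n+1}$ with $S=z^{n+1}\bar S$ on $\T$. Its dimension is $n+2$, and $\Pn_{n+1}=V+iV$. For $\zeta\in Z$ fix a value of $\zeta^{-(n+1)/2}$ and put
\[
L_\zeta(S)=\sqrt{\gamma(\zeta)}\,\zeta^{-(n+1)/2}S(\zeta).
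\]
Let $L(S)$ be the sum of the coefficients of $z^0$ and $z^{n+1}$ in $S$. All these functionals are real on $V$. For $S\in V$, Jensen's inequality gives
\[
|L(S)|\le2|S(0)|\le2G(|S|)\le\tfrac23C_0\sup_{\zeta\in Z}|L_\zeta(S)| .
\]
By the separation theorem, $L\in\frac23C_0\overline{\mathcal K}$, where $\mathcal K\subset V^*$ is the convex hull of the functionals $\pm L_\zeta$. These span $V^*$, so $0$ is an interior point of $\mathcal K$ and $\frac23\overline{\mathcal K}\subset\mathcal K$. Thus
\[
L=\sum_{k=1}^Na_kL_{z_k},\qquad a_k\in\mathbb R,\quad\sum|a_k|\le C_0 .
\]
Choose such a representation with $N$ minimal. The $L_{z_k}$ are then linearly independent. Otherwise we could move $(a_k)$ along a linear dependence, without increasing $\sum|a_k|$, until a coefficient vanishes. So $N\le n+2$.

The representation extends to $\Pn_{n+1}$ by complex linearity. Put $c_k=a_k\sqrt{\gamma(z_k)}\,z_k\,z_k^{-(n+1)/2}$. Then (a) holds. Taking $S=z^{j+1}$, we get
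\begin{equation}\label{mom}
\sum_kc_kz_k^j=0\quad(0\le j<n),\qquad\sum_kc_kz_k^n=\sum_kc_kz_k^{-1}=1 .
\end{equation}
Hence $r(z)=z^{-n-1}(1+O(1/z))$ at infinity, and $r(0)=-1$. So $\ell=r\Omega$ is a monic polynomial of degree $N-n-1\in\{0,1\}$ with $|\ell(0)|=1$. This is (b).

Smirnov's theorem on Cauchy transforms (see \cite[Chapter 3]{Du}) gives $\int|r|^{1/2}\le C(\sum|c_k|)^{1/2}\le CC_0^{1/2}$, with $C$ absolute. By (b), $\int\ln|r|=0$. Therefore $\int|\ln|r||=2\int\ln_+|r|\le4CC_0^{1/2}$. Since $\Omega=\ell/r$, we obtain (c).

Finally, by \eqref{mom} every monic polynomial $P$ of degree $n$ satisfies $1\le C_0\max_k|P(z_k)|$. If an arc of length $2\de<\pi$ contains no node, take for $P$ a rotation of $T_n$ or of $zT_{n-1}$. This gives $1\le2C_0\cos^{n-1}(\de/2)$, and (d) follows.
\end{proof}

We shall use the following consequence of Jensen's inequality and \eqref{Psi}. If $U\ge0$, $\int U\le C$ and $m\{U>0\}\le s$, then
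\begin{equation}\label{jensen}
\int\Psi(U)\le s\Psi(C/s),\quad\text{and the right side tends to $0$ as $s\to0$.}
\end{equation}

\begin{lem}\label{L6}
Let a factor $g$ have a pole of infinite order at $1$. For any $f_0\in Y(g)$, $\ep>0$ and $M>0$ there are $f\in Y(g)$ and $n$ with $d(f,f_0)<8\ep$ and $R_n(f,g)>M$.
\end{lem}

\begin{proof}
We shall move $K$ nodes of Lemma \ref{L5} to points where $g$ is very large. Small masses at the nodes will bound $\si_n(fg)$ from below. The masses at the moved nodes will be negligible for $f$, so a polynomial vanishing at the other nodes will bound $\si_n(f)$ from above.

Let $\gamma=g/(1+g)$. Let $Z$ be the set of $\zeta$ at which $g(\zeta)$ is an essential value of $g$ along $\T$. Take $C_0$ and $C_1$ from Lemma \ref{L5}.

\smallskip\noindent
\emph{Step 1. Constants.} Put $C_2=C_1+1+2\int|\ln|z-1||$ and $C_3=1+9C_0^2/\ep$. Choose $\eta\in(0,1)$ with
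\begin{equation}\label{eta}
MC_3\,\eta^2\Big(1+\int f_0\Big)<1 .
\end{equation}
Choose $s>0$ such that $s\Psi(C_2/s)<\ep$, and such that $\int_Bf_0(1+g)<\ep$ whenever $m(B)\le2s$. Put $b=e^{C_2/s}$, and choose $a>0$ with $be^{-a/2}<\eta$.

For an integer $K>2a+2$ let $\varrho=1-a/K$ and
\[
V_K(z)=\Big|\frac{z-\varrho}{z-1}\Big|^{K-2}=\Big(\varrho+\frac{a^2}{K^2|z-1|^2}\Big)^{(K-2)/2},\qquad z\in\T .
\]
Then $V_K\ge e^{-a}$ and $\int\ln V_K=0$, so $\int\ln_+V_K\le a$. Also $V_K(z)\to e^{-a/2}$ for $z\ne1$. Hence the functions $U_K=\ln_+(bV_K/\eta)$ are bounded in $L^1$, and $m\{U_K>0\}\to0$. By \eqref{jensen} we can fix $K$ so that
\begin{equation}\label{UK}
m\{U_K>0\}\le s,\qquad\int\Psi(U_K)<\ep .
\end{equation}
By continuity of translation in $L^1$, there is $\de>0$ with
\begin{equation}\label{transl}
\int\Big|\ln\frac{|z-1|}{|z-\zeta|}\Big|\,dm(z)\le\frac1K\quad\text{for }\zeta\in O_{2\de}(1).
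\end{equation}

\smallskip\noindent
\emph{Step 2. Sets where $g$ is large.} Let $B_0=K^24^K/\eta^2$. The set
\[
\{z\in Z\cap O_\de(1):\ g(z)(|z-1|/2)^{2K}\ge B_0\}
\]
has positive measure in every neighborhood of $1$. Choose subsets $S_1,\dots,S_K$ of it, of positive measure, with $S_j\subset\{r_j'<|z-1|<r_j\}$, $r_j'>0$ and $r_{j+1}\le r_j'/2$. These sets lie at positive distances from one another. For any points $\zeta_j\in S_j$ we have $|\zeta_j-\zeta_i|\ge|\zeta_j-1|/2$ when $i\ne j$. Therefore
\begin{equation}\label{large}
g(\zeta_j)\ge1,\qquad g(\zeta_j)\prod_{i\le K,\ i\ne j}|\zeta_j-\zeta_i|^2\ge B_0\qquad(j\le K).
\end{equation}
Nothing chosen so far depends on $n$.

\smallskip\noindent
\emph{Step 3. Moving $K$ nodes.} Apply Lemma \ref{L5} with a large $n$. By (c), we can choose $\zeta_j\in S_j$ with $\ell(\zeta_j)\ne0$ and $|\Omega(\zeta_j)|\ge\exp\{-C_1/m(S_j)\}$. Then $r(\zeta_j)$ is bounded uniformly in $n$.

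Number the nodes so that, for $j\le K$, the node $z_j$ is one nearest to $\zeta_j$. By (d), $|z_j-\zeta_j|\to0$. So for large $n$ these $K$ nodes are distinct and lie in $O_{2\de}(1)$. Put $\zeta_k=z_k$ for $k>K$, and define $\tilde c_k$ by
\[
\tilde r(z):=r(z)\prod_{j\le K}\frac{z-z_j}{z-\zeta_j}=\sum_{k=1}^N\frac{\tilde c_k}{z-\zeta_k}.
\]
We still have $\tilde r(z)=z^{-n-1}(1+O(1/z))$ at infinity. Hence
\begin{equation}\label{quad}
\sum_k\tilde c_kP(\zeta_k)=1\quad\text{for every monic $P$ of degree $n$.}
\end{equation}
For $j\le K$ we have $0<|\tilde c_j|=|r(\zeta_j)|\,|\zeta_j-z_j|\,(1+o(1))\to0$. For $k>K$,
\[
\Big|\frac{\tilde c_k}{c_k}\Big|\le\prod_{j\le K}\Big(1+\frac{|z_j-\zeta_j|}{|z_k-\zeta_j|}\Big).
\]
Each term of the product is at most $2$, by the choice of $z_j$. Since the sets $S_j$ are separated, all terms but at most one are $1+o(1)$, uniformly in $k$. Thus $|\tilde c_k|\le3|c_k|$ for all $k>K$ when $n$ is large.

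Define $\mu=\sum_k\mu_k\de_{\zeta_k}$, where
\[
\mu_j=\frac{K|\tilde c_j|^2}{g(\zeta_j)}\quad(j\le K),\qquad
\mu_k=\frac{\ep\,|c_k|}{C_0\sqrt{\gamma(z_k)}\,(1+g(z_k))}\quad(k>K).
\]
By (a) and \eqref{large}, $\int(1+g)\,d\mu\le\ep+2K\sum_{j\le K}|\tilde c_j|^2$. We now fix $n$ so large that this is less than $2\ep$ and the preceding estimates hold. For $k>K$ we have $\mu_kg(z_k)=\ep|c_k|\sqrt{\gamma(z_k)}/C_0$. Therefore
\[
\sum_k\frac{|\tilde c_k|^2}{\mu_kg(\zeta_k)}\le1+\frac{9C_0^2}{\ep}=C_3 .
\]
From \eqref{quad} and the Cauchy--Schwarz inequality we conclude that
\begin{equation}\label{lower}
\int|P|^2g\,d\mu\ge1/C_3\quad\text{for every monic $P$ of degree $n$.}
\end{equation}

\smallskip\noindent
\emph{Step 4. A test polynomial.} Let
\[
q(z)=z^{n+2-N}(z-\varrho)^{K-2},\qquad P_0(z)=q(z)\prod_{k>K}(z-z_k).
\]
Then $P_0$ is monic of degree $n$, and $P_0\tilde r=\ell q/\prod_{j\le K}(z-\zeta_j)$. Comparing residues at $\zeta_j$, $j\le K$, we get
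\[
|\tilde c_jP_0(\zeta_j)|\le2^K\prod_{i\le K,\ i\ne j}|\zeta_j-\zeta_i|^{-1}.
\]
As $P_0$ vanishes at the other atoms of $\mu$, \eqref{large} gives $\int|P_0|^2d\mu\le K^24^K/B_0=\eta^2$. Put $f_1=f_0\min(1,\eta^2/|P_0|^2)$. Then
\begin{equation}\label{upper}
\int|P_0|^2f_1+\int|P_0|^2d\mu\le\eta^2\Big(1+\int f_0\Big).
\end{equation}

On $\T$ we have $|P_0|=WV_K$, where
\[
W=\frac{|\Omega|}{|z-1|^2}\prod_{j\le K}\frac{|z-1|}{|z-z_j|}.
\]
By (c) and \eqref{transl}, $\int|\ln W|\le C_2$. Hence $m\{W>b\}\le s$, and \eqref{jensen} gives $\int\Psi(\ln_+(W/b))<\ep$. Moreover,
\[
0\le\ln(f_0/f_1)\le2\ln_+(W/b)+2U_K .
\]
In view of \eqref{UK}, $f_1$ differs from $f_0$ on a set of measure at most $2s$. By the choice of $s$ and the subadditivity of $\Psi$, we obtain $f_1\in Y(g)$ and $d(f_0,f_1)<5\ep$.

\smallskip\noindent
\emph{Step 5. Spreading the atoms.} All $\zeta_k$ lie in $Z$. By \eqref{atom} there are functions $v_\theta\ge0$, vanishing outside sets $A_\theta$ with $m(A_\theta)\to0$, such that $v_\theta\,dm\to d\mu$ and $v_\theta g\,dm\to g\,d\mu$ weakly as $\theta\to0$. Put $f=f_1+v_\theta$.

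By \eqref{eta}, \eqref{lower}, \eqref{upper} and the continuity of $\si_n$, we have $R_n(f,g)>M$ for small $\theta$. Also $\int v_\theta(1+g)<2\ep$ for small $\theta$. Finally, $0\le\ln(f/f_1)\le1_{A_\theta}(f+|\ln f_1|)$. So $\int\Psi(\ln(f/f_1))\to0$, by \eqref{jensen} and the integrability of $\Psi(|\ln f_1|)$. Hence $f\in Y(g)$ and $d(f,f_0)<8\ep$ for small $\theta$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{T2}(a)]
The set $E$ is thick by Lemma \ref{L2}. Let $Q$ be as in \eqref{Q}, let $q$ be a polynomial with $q(0)=1$, and put $p=qQ$, $k=\deg p$. The test polynomial $\si_{n-k}(f)\,p\,\ph_{n-k}^*$ gives
\[
\si_n^2(fg)\le\si_{n-k}^2(f)\int|p|^2g\,x_{n-k}.
\]
If $P\in\Pn_n$ and $P(0)=1$, then $\langle Pp,\ph_{n+k}^*\rangle=\si_{n+k}(f)$ by \eqref{repr}. Applying the Cauchy--Schwarz inequality and minimizing over $P$, we get
\[
\si_{n+k}^2(f)\le\si_n^2(fg)\int|p|^2g^{-1}x_{n+k}.
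\]
The functions $|p|^2g$ and $|p|^2/g$ belong to $L^\infty$. Moreover, $(|p|^2g)_E^+=|p|^2g_E^+$ and $(|p|^2/g)_E^+=|p|^2/g_E^-$ a.e. Weak variation and Lemma \ref{L2} now yield
\[
\limsup_nR_n(f,g)\le\int|q|^2|Q|^2g_E^+,\qquad
\limsup_n\frac1{R_n(f,g)}\le\int\frac{|q|^2|Q|^2}{g_E^-}.
\]
By the Kolmogorov--Szeg\H{o} theorem, the infima of the right sides over $q$ are $G(g_E^+)$ and $1/G(g_E^-)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(b)]
If $m(E)=1$, take $f=e^{-1/|1-z|}/(1+g)$ and apply Lemma \ref{L1} and part (a). Let $m(E)<1$. We move mass into $E$ in small portions, in the spirit of Totik's construction \cite{To1} of measures in Nevai's class.

Write $g^\pm=g_E^\pm$, $f_1=1/(1+g^+)$, $s=f_11_{\T\setminus E}$ and $b_j=1/(j(j+1))$. For $l!\le j<(l+1)!$ let $g_j=g^+$ if $l$ is even, and $g_j=g^-$ if $l$ is odd. Then
\[
\gamma_k:=k\sum_{j\ge k}b_jg_j=t_kg^++(1-t_k)g^-,
\]
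where $0\le t_k\le1$ and both $0$ and $1$ are limit points of $t_k$ (take $k=l!$). We have $\gamma_k\in\G$ and $\gamma_k=g$ on $E$. By dominated convergence, $G(g^+)$ and $G(g^-)$ are limit points of $G(\gamma_k)$.

We construct $f_{k+1}=f_k+b_k(v_k-s)$, where $v_k\ge0$ vanishes outside $E$ and $v_k(1+g)\in L^1$. For any such choice, $f_k=s/k$ outside $E$ and $f_k\ge f_1$ on $E$. So $f_k>0$ a.e., $f_k\gamma_k\in L^1$, and $f_{k+1}\ge\frac k{k+1}f_k$.

Put $n_0=0$ and $\ep_0=1$, and suppose that $f_k$ is given. By Lemma \ref{L1}, choose $h_k$ with $H(f_k,h_k)>1-1/k$. By part (a), $R_n(f_k,\gamma_k)\to G(\gamma_k)$. Choose $n_k>\max(n_{k-1},\deg h_k)$ with $|R_{n_k}(f_k,\gamma_k)-G(\gamma_k)|<1/k$. By continuity there is $\ep_k\in(0,\ep_{k-1})$ such that any densities $u,u'$ with
\begin{equation}\label{close}
\|u-f_k\|_{(n_k)}\le\ep_k,\qquad\|u'-f_k\gamma_k\|_{(n_k)}\le\ep_k
\end{equation}
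satisfy
\begin{gather}
\int uh_k\le\Big(1+\frac1k\Big)\int f_kh_k,\label{c1}\\
|\al_n(u)|^2\le|\al_n(f_k)|^2+\frac1k\quad(n<n_k),\label{c2}\\
\Big|\frac{\si_{n_k}^2(u')}{\si_{n_k}^2(u)}-G(\gamma_k)\Big|<\frac2k .\label{c3}
\end{gather}
By Lemma \ref{L3}, choose $v_k$ with $\|v_k-s\|_{(n_k)}\le\ep_k$ and $\|v_kg-sg_k\|_{(n_k)}\le\ep_k$. This completes the inductive step.

Since $\int v_j(1+g)\le3$, the function $f=f_11_E+\sum_jb_jv_j$ satisfies $f(1+g)\in L^1$ and $\{f>0\}=E$. It is deterministic because $m(E)<1$. The identities
\[
f-f_k=\sum_{j\ge k}b_j(v_j-s),\qquad fg-f_k\gamma_k=\sum_{j\ge k}b_j(v_jg-sg_j)
\]
show that $u=f$ and $u'=fg$ satisfy \eqref{close} for every $k$. By \eqref{c3}, $G(g^+)$ and $G(g^-)$ are limit points of $R_n(f,g)$.

It remains to check weak variation. Inequality \eqref{c1} applies to $u=f_{k+1}$, so
\[
H(f_{k+1},h_k)\ge\Big(\frac k{k+1}\Big)^2\Big(1-\frac1k\Big)\ge1-\frac3k .
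\]
By Lemma \ref{L1}, $|\al_n(f_{k+1})|^2\le12/k$ for $n\ge n_k$. Now \eqref{c2}, with $k+1$ in place of $k$, gives $|\al_n(f)|^2\le13/k$ for $n_k\le n<n_{k+1}$. Hence $f\in\F$, and part (a) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Since $R_n(uwg,1/g)=1/R_n(uw,g)$, the case of a zero reduces to that of a pole on replacing $(w,g)$ by $(wg,1/g)$. By rotation we may assume that the pole is at $1$.

Starting from $u_0=0$, apply Lemma \ref{L4} repeatedly. We obtain $u_k\ge u_{k-1}$, vanishing near $1$ and positive outside $O_{\ep_k}(1)$, with
\[
\|u_k-u_{k-1}\|_{C^k}<\ep_k,\qquad R_{n_k}(u_kw,g)>k .
\]
At each step choose $\ep_{k+1}\le\ep_k/2$ so small that $R_{n_k}(uw,g)>k$ whenever $u_k\le u\le u_k+2\ep_{k+1}$. Then $u=\lim u_k$ belongs to $C^\infty(\T)$ and vanishes exactly at $1$. The density $f=uw$ satisfies $R_{n_k}(f,g)>k$ for all $k$. It is weakly varying by Lemma \ref{L1}, and deterministic by \eqref{szego}.
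\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
The map $f\mapsto fg$ is an isometry of $Y(g)$ onto $Y(1/g)$, and $R_n(fg,1/g)=1/R_n(f,g)$. So we may again assume that $g$ has a pole of infinite order at $1$.

The space $Y(g)$ is complete. Indeed, suppose that $\sum_kd(f_k,f_{k+1})<\infty$. Since $\Psi(x)\ge\Psi(1)\min(x,1)$, the sequence $\ln f_k$ converges a.e.\ to a finite limit $\ln f$. Fatou's lemma gives $f\in Y(g)$ and $d(f_k,f)\to0$.

Each $R_n(\cdot,g)$ is continuous on $Y(g)$, so the sets $\{f:\sup_nR_n(f,g)>M\}$, $M\in\mathbb N$, are open. They are dense by Lemma \ref{L6}. Their intersection is the set where $\limsup_nR_n(f,g)=\infty$, and it is dense by Baire's theorem. Its elements lie in $\F_\T$ by Lemma \ref{L1} and \eqref{szego}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Assume (iii). Let $f\in\F_A$, $fg\in L^1$ and $E=\{f>0\}$. Almost everywhere, $g$, $g_E^+$ and $g_E^-$ lie between $\underline g_\T$ and $\overline g_\T$. These two bounds coincide a.e.\ outside $E$, because $m(A\setminus E)=0$. Hence $g_E^\pm=g$ a.e., and (i) follows from Theorem \ref{T2}(a). Clearly (i) implies (ii), and (ii) implies $fg\in\F_A$.

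Assume (ii). Since $\F_\T\subset\F_A$, Theorem \ref{T3} shows that $g\in\G$. Suppose that $m(\Delta(g)\setminus A)>0$. Consider the sets $I\cap g^{-1}(J)$ of positive measure, where $I$ runs over a countable base of arcs and $J$ over the intervals with rational endpoints. In each of them choose a subset of positive measure, so small that the union $S$ of these subsets has $m(S)<m(\Delta(g)\setminus A)$.

The set $E=A\cup S$ is thick, and $\overline g_E=\overline g_\T$, $\underline g_E=\underline g_\T$. So $g_E^-<g_E^+$ on $\Delta(g)\setminus E$, which has positive measure. Thus $G(g_E^-)<G(g_E^+)$. Theorem \ref{T2}(b) now gives $f\in\F_A$ with $fg\in L^1$ for which $R_n(f,g)$ diverges. This contradicts (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Let $\Pi$ be the orthogonal projection of $L^2(f\,dm)$ onto $\Pn_{n-1}$. Let $u=z+\bar z$ or $u=i(z-\bar z)$, and let $-1/4\le t\le1/4$. Minimizing $\langle(1+tu)(\ph_n+p),\ph_n+p\rangle$ over $p\in\Pn_{n-1}$, we find
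\begin{align*}
R_n(f,1+tu)&=1+t\langle u\ph_n,\ph_n\rangle-t^2\big\langle(I+t\Pi u\Pi)^{-1}\Pi u\ph_n,\Pi u\ph_n\big\rangle\\
&=1+t\langle u\ph_n,\ph_n\rangle-t^2\|\Pi u\ph_n\|^2+O(|t|^3),
\end{align*}
uniformly in $n$. On the other hand, $G(1+tu)=1-t^2+O(|t|^3)$. The hypothesis therefore forces $\langle u\ph_n,\ph_n\rangle\to0$ and $\|\Pi u\ph_n\|\to1$. Using both choices of $u$ and the parallelogram law, we get
\[
\langle z\ph_n,\ph_n\rangle\to0,\qquad\|\Pi z\ph_n\|^2+\|\Pi\bar z\ph_n\|^2\to1 .
\]
By \eqref{rec}, $|\langle z\ph_n,\ph_n\rangle|=|\al_n\al_{n-1}|$, $\|\Pi z\ph_n\|=|\al_n|\rho_{n-1}$ and $\|\Pi\bar z\ph_n\|=\rho_{n-1}$. Hence $\al_n\al_{n-1}\to0$ and $(1+|\al_n|^2)(1-|\al_{n-1}|^2)\to1$. It follows that $|\al_n|^2-|\al_{n-1}|^2\to0$. Multiplying by $|\al_n|^2$, we obtain $\al_n\to0$.
\end{proof}

\section{Examples}\label{ex}

\begin{exa}
Let $A\subset\T$ be a closed nowhere dense set of positive measure, and let $g=|1-z|^\al(1+1_A)$, $\al\in\mathbb R$. Then $g\in\G$ and $\Delta(g)\subset A\cup\{1\}$. By Theorem \ref{T1},
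\[
R_n(f,g)\to2^{m(A)}\quad\text{for all }f\in\F_A\text{ with }fg\in L^1 .
\]
Theorem A does not apply, since $1_A$ is not Riemann integrable. Theorem B does not apply if $f$ vanishes on a set of positive measure.

Now let $f\in\F$, $fg\in L^1$ and $E=\{f>0\}=\T\setminus A$. Such densities exist by Theorem \ref{T2}(b). Here $g_E^\pm=|1-z|^\al$ a.e., so $R_n(f,g)\to1$. The limit exists but differs from $G(g)$.
\end{exa}

\begin{exa}
The factor $g=\exp\{-|1-z|^{-1/2}\}$ is the infinitely differentiable spectral density of a nondeterministic sequence. It has a zero of infinite order at $1$. By Theorem \ref{T3} there is a deterministic $C^\infty$ density $f$, vanishing only at $1$, with $\liminf_nR_n(f,g)=0$. So \eqref{main} can fail when both functions are smooth and have one common zero and no others.
\end{exa}

\begin{exa}
Let $g(e^{i\la})=|\la|^{\psi(\la)}$, where $\psi(\la)\to\infty$ as $\la\to0$, however slowly, and $\ln g\in L^1$. Apply Theorem \ref{T4} with $\Psi(x)=\int_0^xdy/\ln(e+y)$. We obtain $f\in\F_\T$ such that $fg\in L^1$, $|\ln f|^p\in L^1$ for all $0<p<1$, and $\liminf_nR_n(f,g)=0$. Thus the constant exponent in Theorem A cannot be replaced by one that tends to infinity at the zero.
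\end{exa}

\end{document}
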